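# The parallel LQP alternating direction method with large penalties for smooth nonconvex problems with separable structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bnouhachem and Hamdi proved convergence and an ergodic $O(1/t)$ rate for a parallel logarithmic-quadratic proximal (LQP) alternating direction method with monotone operators. We show that the same iteration does not need monotonicity when the operators are Lipschitz gradients. Suppose that the objective is bounded below on the nonempty feasible set, and that the penalty and proximal matrices are scaled by a large enough factor. Then the mean squared KKT residual after $t$ iterations is $O(1/t)$. If the objective is also semialgebraic or real analytic and the primal iterates have a cluster point, the whole primal-dual sequence converges to a KKT point. Both blocks carry sign constraints, and no rank condition, Slater point, damping or smoothing sequence is used. The required scale tends to zero with the nonconvexity. As a function of the Lipschitz constant and a condition number of the constraints, it is of optimal order for this method.

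**Key words.** Variational inequalities; nonconvex programming; logarithmic-quadratic proximal method; alternating direction method; convergence rate.

**AMS Subject Classification:** 49J40, 90C26, 90C33.

## 1 Introduction

We study the linearly constrained problem

$$\min\{\theta_1(x)+\theta_2(y)\mid Ax+By=b,\ x\in\mathcal R^n_+,\ y\in\mathcal R^m_+\},\tag{1.1}$$

where $A\in\mathcal R^{l\times n}$, $B\in\mathcal R^{l\times m}$, $b\in\mathcal R^l$, and $\theta_1,\theta_2$ are smooth but possibly nonconvex, with gradients $f,g$. Write

$$u=(x,y),\quad K=[A\ \ B],\quad \theta(u)=\theta_1(x)+\theta_2(y),\quad F(u)=(f(x),g(y)).$$

The KKT conditions of (1.1) form a structured variational inequality (SVI): find $w=(u,\lambda)\in\mathcal W=\mathcal R^{n+m}_+\times\mathcal R^l$ with

$$(w'-w)^\top Q(w)\ge0\quad\forall w'\in\mathcal W,\qquad Q(w)=\begin{pmatrix}F(u)-K^\top\lambda\\ Ku-b\end{pmatrix}.\tag{1.2}$$

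Yuan and Li [19] used the LQP term of [2] to turn the subproblems of the alternating direction method (ADM) into systems of equations. Tao and Yuan [16] obtained an $O(1/t)$ rate for that scheme. Bnouhachem and Hamdi [3] solve the two systems in parallel and then correct along a combination of two directions. They prove convergence, and an ergodic $O(1/t)$ rate for one of the directions. Parallel methods with more blocks are studied in [4, 14]. All these results assume monotonicity, that is, convexity in (1.1).

The standard analyses of nonconvex ADM [11, 18] control the multiplier through a block that is smooth, unconstrained and subject to a range condition. Problem (1.1) has no such block. The results we know for constrained blocks modify the iteration:

- Zhang and Luo [20, 21] reach an $\epsilon$-KKT point under polyhedral constraints in $O(\epsilon^{-2})$ iterations. They add a proximal term centered at a slowly averaged sequence and restrict the dual step.
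- Kong and Monteiro [12] damp the multiplier. They allow nonsmooth terms and obtain $O(\epsilon^{-3})$ under compactness and a Slater-type condition. See also [15] for an adaptive parallel method.

We prove that the method of [3] attains the order $O(\epsilon^{-2})$ without modification. Let $\rho\le L$ bound the negative and positive curvature of $\theta$, and let $\chi$ be a condition number of $K$, all measured in the metric of the method. Our requirement is

$$\rho\chi^2(1+L)(1+L\chi^2)\le c_0,\tag{1.3}$$

where $c_0>0$ depends only on the scalar parameters of the method. It is automatic for convex $\theta$, and it always holds once the penalty and proximal matrices are scaled up. Under (1.3), with $\theta$ bounded below on the feasible set, Theorems 4.1 and 5.1 give nonconvex counterparts of the two main theorems of [3]. Theorem 5.2 recovers the monotone results for a wider range of parameters. Corollary 5.1 treats the classical proximal ADM. Theorem 6.1 shows that $c_0$ cannot be replaced by $13$.

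Our merit function, a proximal value plus a multiple of a duality gap, is modeled on that of Zhang and Luo. Lemma 3.3 contains a version of their dual error bound [21]. Using a Moreau envelope only in the analysis is an idea of Davis and Drusvyatskiy [7]. The new step is to give the merit function proximal steps much longer than those of the algorithm. At that scale it behaves almost like the squared distance to a suitable comparison point, and the contraction inequality of the monotone theory makes it decrease.

## 2 The method

Let $H$ be symmetric positive definite, let $R,S$ be positive diagonal matrices, and let $\mu>0$. Put $Z=\operatorname{diag}(R,S)$ and

$$G_0=(1+\mu)Z+\operatorname{diag}(A^\top HA,B^\top HB),\quad G=\operatorname{diag}(G_0,H^{-1}),\quad M=G-\operatorname{diag}(\mu Z,0).$$

Norms without a subscript are $\|u\|=\|u\|_{G_0}$, $\|\lambda\|=\|\lambda\|_{H^{-1}}$ and $\|w\|=\|w\|_G$. The corresponding inner products are written $\langle\cdot,\cdot\rangle$, and $P_{\mathcal W}$ is the projection in the $G$-norm.

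**Assumption A.** $\theta$ is continuously differentiable near $\mathcal R^{n+m}_+$, and $F=\nabla\theta$ is Lipschitz on $\mathcal R^{n+m}_+$.

**Assumption B.** $\mathcal X=\{u\ge0:Ku=b\}$ is nonempty and $\theta_*=\inf_{\mathcal X}\theta>-\infty$.

By Assumption A we can fix $0\le\rho\le L$ such that

$$-\tfrac\rho2\|u'-u\|^2\le\theta(u')-\theta(u)-F(u)^\top(u'-u)\le\tfrac L2\|u'-u\|^2\quad\forall u,u'\ge0.\tag{2.1}$$

Let $\chi$ be the least number in $[1,\infty)$ such that

$$\|d\|\le\chi\|Kd\|_H\ \text{ whenever the columns of $K$ indexed by $\operatorname{supp}d$ are linearly independent.}\tag{2.2}$$

This is a weighted form of a condition number used in [17]. It is finite for every $K$ and does not depend on $b$ or $\theta$.

**Algorithm 2.1** ([3]).

*Step 0. Initialization.* Choose $\sigma\in(0,1)$, $0<\gamma<2(2-\sigma)$, $\beta_1,\beta_2\ge0$ with $\beta_1+\beta_2=1$, and $w^0=(u^0,\lambda^0)$ with $u^0>0$.

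*Step 1. Prediction.* Let $\tilde u^k=(\tilde x^k,\tilde y^k)$ be the positive solution of

$$f(x)-A^\top[\lambda^k-H(Ax+By^k-b)]+R[(x-x^k)+\mu(x^k-X_k^2x^{-1})]=0,\tag{2.3}$$

$$g(y)-B^\top[\lambda^k-H(Ax^k+By-b)]+S[(y-y^k)+\mu(y^k-Y_k^2y^{-1})]=0.\tag{2.4}$$

Here $X_k=\operatorname{diag}(x^k)$, $Y_k=\operatorname{diag}(y^k)$, and vectors are inverted componentwise. Set

$$\tilde\lambda^k=\lambda^k-H(K\tilde u^k-b),\qquad\hat\lambda^k=\lambda^k-H(Ku^k-b),$$

$$\tilde w^k=(\tilde u^k,\tilde\lambda^k),\qquad\hat w^k=(\tilde u^k,\hat\lambda^k),\qquad v^k=w^k-\tilde w^k.$$

*Step 2. Correction.* Set

$$w^{k+1}=(1-\sigma)w^k+\sigma P_{\mathcal W}[w^k-\gamma\alpha_kG^{-1}d^k],\qquad d^k=\beta_1Q(\hat w^k)+\beta_2Gv^k,\tag{2.5}$$

where

$$\alpha_k=\varphi_k/\|v^k\|^2,\qquad\varphi_k=\|v^k\|_M^2+(\lambda^k-\tilde\lambda^k)^\top K(u^k-\tilde u^k).$$

If $v^k=0$, take $\alpha_k=1$.

**Remark 2.1** The vector $Q(\hat w^k)$ is the direction $D(w^k,\tilde w^k)$ of [3]. Normalizing $\beta_1+\beta_2$ does not change the iterates. Diagonal $R,S$ and projection in the $G$-norm are also what the proofs in [3] use. The range $\mu<1$, $\gamma<2$ considered there is included.

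**Remark 2.2** Multiplying $(H,R,S)$ by $s>0$ leaves $\chi$ unchanged and divides $\rho$ and $L$ by $s$. Our constant satisfies $c_0<1$, so (1.3) holds after any scaling by $s\ge4L\chi^2/c_0$.

**Lemma 2.1** *If Assumption A holds and $\rho(1+\mu)<1$, then (2.3)–(2.4) has exactly one positive solution.*

**Proof:** The system says that $u$ is a critical point of

$$\theta(u)-(\hat\lambda^k)^\top Ku+\tfrac12\|u-u^k\|^2_{G_0-\mu Z}+\mu\sum_jZ_{jj}\big(u^k_ju_j-(u_j^k)^2\log u_j\big).$$

Since $G_0-\mu Z\succeq G_0/(1+\mu)$, this function is strongly convex on the open orthant. It tends to $+\infty$ at the boundary. □

Since $\sigma<1$, all $u^k$ are positive. The next result and Lemma 3.1 hold for arbitrary maps $f,g$, provided the predictor exists.

**Theorem 2.1** *Put $e^k_j=\mu Z_{jj}(u^k_j-\tilde u^k_j)^2/\tilde u^k_j$ and $a_k=\sigma\gamma\alpha_k$. Then*

$$Q(\hat w^k)=Gv^k+(e^k,0),\qquad e^k\ge0,\qquad(\tilde u^k)^\top e^k=\mu\|u^k-\tilde u^k\|_Z^2\le\|v^k\|^2,\tag{2.6}$$

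$$\varphi_k=\langle w^k-\hat w^k,v^k\rangle-(\tilde u^k)^\top e^k,\tag{2.7}$$

$$\|\lambda^k-\hat\lambda^k\|\le\sqrt3\,\|v^k\|,\qquad \underline a:=\frac{\sigma\gamma(2-\sqrt2)}{2(1+\mu)}\le a_k\le4.\tag{2.8}$$

**Proof:** The multiplier expression in (2.3) equals $\hat\lambda^k+HA(x^k-\tilde x^k)$. Componentwise,

$$(x^k)^2/\tilde x^k-x^k=(x^k-\tilde x^k)+(x^k-\tilde x^k)^2/\tilde x^k.$$

This gives the $x$-part of (2.6). The $y$-part is the same, and the $\lambda$-part is the definition of $\tilde\lambda^k$. The identity

$$\lambda^k-\hat\lambda^k=\lambda^k-\tilde\lambda^k+HK(u^k-\tilde u^k)$$

gives (2.7). For every $d$ we have $\|Kd\|_H^2\le2\|d\|^2_{G_0-\mu Z}$. This yields the first bound in (2.8), and also

$$\big|\varphi_k-\|v^k\|_M^2\big|\le\tfrac{\sqrt2}2\|v^k\|_M^2.$$

The bounds on $a_k$ follow from $G/(1+\mu)\preceq M\preceq G$ and $\sigma\gamma<2$. □

## 3 Basic results

Put

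$$\Delta_k^2=\|v^k\|^2+\|w^{k+1}-w^k\|^2.$$

We begin with the contraction estimate of [3], written before any use of monotonicity. Keeping a term that is discarded there gives the range $\gamma<2(2-\sigma)$, which is familiar from relaxed forward-backward splitting [9].

**Lemma 3.1** *There is $c_1>0$, depending only on $\sigma,\gamma,\mu$, such that for all $w\in\mathcal W$*

$$\tfrac12\big(\|w^{k+1}-w\|^2-\|w^k-w\|^2\big)\le-a_k(\hat w^k-w)^\top Q(\hat w^k)-c_1\Delta_k^2.\tag{3.1}$$

**Proof:** Let $w_*$ be the projected point in (2.5), $\delta=w_*-w^k$ and $\omega=\gamma\alpha_k$. The projection inequality reads

$$\langle\delta,w_*-w\rangle\le-\omega(w_*-w)^\top d^k.$$

By (2.6), $d^k=Gv^k+\beta_1(e^k,0)$. Write $w=(u,\lambda)$. Since $e^k\ge0$, $0\le\beta_1\le1$ and $w,w_*\in\mathcal W$, (2.6) and (2.7) give

$$(w_*-w)^\top d^k\ge\langle w_*-w,v^k\rangle-u^\top e^k=\langle\delta,v^k\rangle+\varphi_k+(\hat w^k-w)^\top Q(\hat w^k).$$

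As $w^{k+1}=w^k+\sigma\delta$, the left side of (3.1) equals $\sigma\langle\delta,w_*-w\rangle-\frac\sigma2(2-\sigma)\|\delta\|^2$. It is therefore at most

$$-a_k(\hat w^k-w)^\top Q(\hat w^k)-\frac\sigma2\Big[(2-\sigma)\|\delta\|^2+2\langle\delta,\omega v^k\rangle+\frac2\gamma\|\omega v^k\|^2\Big].$$

The matrix $\begin{pmatrix}2-\sigma&1\\1&2/\gamma\end{pmatrix}$ has least eigenvalue $\varpi>0$, because $\gamma<2(2-\sigma)$. Since $\sigma\omega\ge\underline a$ and $\underline a<1$, we may take $c_1=\varpi\underline a^2/(2\sigma)$. □

We now fix the constants

$$c=\min\Big\{\frac{\underline a}{16},\frac{c_1}{20}\Big\},\quad c_0=\frac{c^4}4,\quad\tau=\frac{(1+L)\chi^2}{c^2},\quad\kappa=\frac{c^2}{1+L\chi^2},\quad T=\frac\tau\kappa.\tag{3.2}$$

Then $T\ge\tau\ge c^{-2}$, and (1.3) says exactly that $\rho T\le1/4$. It implies $\rho(1+\mu)<1$, so Lemma 2.1 applies. In the rest of this section we assume Assumptions A and B and (1.3).

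Let $\psi_z(u)=\theta(u)+\frac1{2T}\|u-z\|^2$. On the orthant this function is strongly convex with modulus at least $1/(2T)$. Define

$$V(z)=\min_{u\in\mathcal X}\psi_z(u),\tag{3.3}$$

$$\Lambda(z,\lambda)=\min_{u\ge0}\Big\{\psi_z(u)-\lambda^\top(Ku-b)+\frac\tau2\|Ku-b\|_H^2\Big\},\tag{3.4}$$

$$\Phi(z,\lambda)=V(z)+\kappa\big(V(z)-\Lambda(z,\lambda)\big).$$

Since $\Lambda\le V$, we have $\Phi\ge V\ge\theta_*$. The algorithm never evaluates these functions.

For given $(z,\lambda)$, let $\bar u$ and $p$ be the minimizers in (3.3) and (3.4). Put

$$r=Kp-b,\qquad\nu=\lambda-\tau Hr,\qquad J(u)=\psi_z(u)-\nu^\top(Ku-b).$$

At $p$, the function $J$ has the same gradient as the objective in (3.4). Hence $p$ minimizes $J$ on the orthant, and

$$J(u)\ge J(p)+\frac{\|u-p\|^2}{4T}\quad(u\ge0),\qquad\Lambda(z,\lambda)=J(p)-\frac{\|\lambda-\nu\|^2}{2\tau}.\tag{3.5}$$

To compare $p$ with $\bar u$ we use a sign-compatible decomposition, in the manner of the proximity theorems of [6].

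**Lemma 3.2** *For every $d\in\mathcal R^{n+m}$ there is $d'$ such that $Kd'=Kd$, each $d'_j$ lies between $0$ and $d_j$, and $\|d'\|\le\chi\|Kd\|_H$.*

**Proof:** Among the vectors with the first two properties, choose $d'$ minimizing $\sum_j|d'_j|$. Consider the cone

$$\mathcal C=\{s:\ s_jd'_j\ge0\text{ for all }j,\ \operatorname{supp}s\subset\operatorname{supp}d'\}.$$

If $0\ne s\in\mathcal C$ and $Ks=0$, then $d'-ts$ contradicts the choice of $d'$ for small $t>0$. Thus $\mathcal C\cap\ker K=\{0\}$.

Fix $\chi'>\chi$, and let $s$ minimize $\|s-d'\|+\chi'\|Ks\|_H$ on $\mathcal C$. Suppose $Ks\neq0$. Write $Ks=Ks'$, where $s'$ is supported on a set of linearly independent columns inside $\operatorname{supp}s$. By (2.2), $\|s'\|\le\chi\|Ks\|_H$. For small $t>0$, the point $s-ts'$ lies in $\mathcal C$ and lowers the objective by at least $t(\chi'-\chi)\|Ks\|_H$. This is a contradiction.

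Hence $Ks=0$, and so $s=0$. Comparing the values at $0$ and $d'$ gives $\|d'\|\le\chi'\|Kd'\|_H$. Let $\chi'\downarrow\chi$. □

**Lemma 3.3** *There is $q\ge0$ with $Kq-b=r$ such that*

$$\|q-\bar u\|\le\chi\|r\|_H,\qquad J(q)-J(p)\le\frac\tau2\|r\|_H^2.\tag{3.6}$$

*Moreover,*

$$\|p-\bar u\|^2\le2(1+LT)\chi^2\|r\|_H^2.\tag{3.7}$$

**Proof:** Apply Lemma 3.2 to $d=p-\bar u$, for which $Kd=r$, and put $q=\bar u+d'$. Both $q$ and $\bar u+d-d'$ lie componentwise between $\bar u$ and $p$. So $q\ge0$ and $\bar u+d-d'\in\mathcal X$. The optimality of $\bar u$ gives $\nabla\psi_z(\bar u)^\top(d-d')\ge0$.

Expand $\psi_z$ at $\bar u$, bounding $\psi_z(q)$ from above by (2.1) and $\psi_z(p)$ from below by strong convexity. We obtain

$$0\le J(q)-J(p)=\psi_z(q)-\psi_z(p)\le\frac{L+1/T}2\chi^2\|r\|_H^2-\frac{\|d\|^2}{4T}.$$

This proves (3.7). It also proves (3.6), since $(L+1/T)\chi^2\le\tau$. □

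The point $(q,\nu)$ is the comparison point mentioned in the introduction.

**Lemma 3.4** *Let $w=(z,\lambda)$, $w'=(z+h,\lambda')$ and $w^\circ=(q,\nu)$. Then*

$$T\big(\Phi(w')-\Phi(w)\big)\le\tfrac12\big(\|w'-w^\circ\|^2-\|w-w^\circ\|^2\big)+2c\tau\|r\|_H^2+3c\|h\|^2.\tag{3.8}$$

**Proof:** Using $\bar u$ as a trial point in $V(z+h)$ gives

$$T\big(V(z+h)-V(z)\big)\le\langle z-\bar u,h\rangle+\tfrac12\|h\|^2.\tag{3.9}$$

By Young's inequality, the objective defining $\Lambda(w')$, evaluated at $u\ge0$, is at least

$$J(u)+\frac{\langle z-u,h\rangle}T+\frac{\|h\|^2}{2T}-\frac{\|\lambda'-\nu\|^2}{2\tau}.$$

Apply (3.5) and $\frac14\|u-p\|^2-\langle u-p,h\rangle\ge-\|h\|^2$. Since $\tau=\kappa T$, this gives

$$-\tau\big(\Lambda(w')-\Lambda(w)\big)\le-\kappa\langle z-p,h\rangle+\tfrac\kappa2\|h\|^2+\tfrac12\big(\|\lambda'-\nu\|^2-\|\lambda-\nu\|^2\big).\tag{3.10}$$

We have $T\Phi=(1+\kappa)TV-\tau\Lambda$. Multiplying (3.9) by $1+\kappa$ and adding (3.10) yields

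$$T\big(\Phi(w')-\Phi(w)\big)\le\tfrac12\big(\|w'-w^\circ\|^2-\|w-w^\circ\|^2\big)+\langle\xi,h\rangle+\kappa\|h\|^2,$$

where $\xi=q-\bar u+\kappa(p-\bar u)$. By (3.2), $\chi^2\le c^2\tau$ and $\kappa L\chi^2\le c^2$. Lemma 3.3 therefore gives

$$\|\xi\|^2\le\big(2\chi^2+4\kappa^2\chi^2+4\kappa\tau L\chi^2\big)\|r\|_H^2\le10c^2\tau\|r\|_H^2.$$

Hence $\langle\xi,h\rangle\le2c(\tau\|r\|_H^2+\|h\|^2)$. Finally, $\kappa\le c$. □

We write $\bar u^k,p^k,r^k,\nu^k,J_k$ for the objects associated with $(z,\lambda)=w^k$. The next theorem takes the place of the Fejér monotonicity used in [3].

**Theorem 3.1** *Under Assumptions A and B and (1.3), for every $k$,*

$$\Phi(w^k)-\Phi(w^{k+1})\ge\frac cT\Big(\Delta_k^2+\tau\|r^k\|_H^2+\frac{\|u^k-\bar u^k\|^2}T\Big).\tag{3.11}$$

**Proof:** Write $z=u^k$ and omit the index $k$ where possible. Since $Kq-b=r$,

$$(\hat w-w^\circ)^\top Q(\hat w)=(\tilde u-q)^\top\big(F(\tilde u)-K^\top\nu\big)+(\hat\lambda-\nu)^\top r.$$

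By (2.1), the first term is at least

$$J(\tilde u)-J(q)+\frac{\|q-z\|^2-\|\tilde u-z\|^2}{2T}-\frac\rho2\|\tilde u-q\|^2.$$

Here $J(\tilde u)-J(q)\ge-\frac\tau2\|r\|_H^2$ by (3.5) and (3.6). Also, $\rho T\le1/4$ gives

$$\frac\rho2\|\tilde u-q\|^2\le\frac{\|q-z\|^2+\|\tilde u-z\|^2}{4T}.$$

For the second term, (2.8) gives

$$(\hat\lambda-\nu)^\top r=\tau\|r\|_H^2-(\lambda-\hat\lambda)^\top r\ge\tfrac34\tau\|r\|_H^2-3\Delta^2/\tau.$$

Put $E=\|q-z\|^2/T+\tau\|r\|_H^2$. Since $\|\tilde u-z\|\le\Delta$ and $1/T\le1/\tau\le c^2$, these estimates show that

$$(\hat w-w^\circ)^\top Q(\hat w)\ge E/4-4c^2\Delta^2.$$

Apply (3.1) at $w^\circ\in\mathcal W$, and (3.8) with $w'=w^{k+1}$, so that $\|h\|\le\Delta$. By (2.8) and (3.2),

$$T\big(\Phi(w^k)-\Phi(w^{k+1})\big)\ge(\underline a/4-2c)E+(c_1-16c^2-3c)\Delta^2\ge2cE+c\Delta^2.$$

Finally, $\|z-\bar u\|^2\le2\|q-z\|^2+2\chi^2\|r\|_H^2$ and $2\chi^2/T\le\tau$. Thus $2E\ge\|z-\bar u\|^2/T+\tau\|r\|_H^2$. □

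## 4 Convergence of the method

A point $u\in\mathcal X$ is *stationary* if $0\in F(u)+N_{\mathcal X}(u)$, where $N_{\mathcal X}$ is the normal cone. Since $\mathcal X$ is a polyhedron, this means that $(u,\lambda)$ solves SVI for some $\lambda$.

We use the following form of the Łojasiewicz inequality. Let $\theta$ be semialgebraic, or real analytic near $\mathcal X$, and let $u^\infty$ be stationary. By [5, Theorem 3.1], there are $\eta\in[\frac12,1)$ and $C>0$ such that

$$\big(\theta(u)-\theta(u^\infty)\big)_+^\eta\le C\operatorname{dist}\big(0,F(u)+N_{\mathcal X}(u)\big)\quad\text{for }u\in\mathcal X\text{ near }u^\infty.\tag{4.1}$$

If $\theta$ is quadratic, one can take $\eta=\frac12$ [13].

In this section $C$ denotes positive constants independent of $k$. Put

$$m_k=\Delta_k+\|r^k\|_H+\|u^k-\bar u^k\|.$$

Under the hypotheses of Theorem 3.1,

$$m_k^2\le C\big(\Phi(w^k)-\Phi(w^{k+1})\big).\tag{4.2}$$

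Since $\Phi\ge\theta_*$, it follows that $m_k\to0$. The next lemma lets us use (4.1) without assuming bounded multipliers.

**Lemma 4.1** *Under Assumptions A and B and (1.3), for all large $k$ there is $s^k\in\mathcal X$ with*

$$\|s^k-u^k\|+\operatorname{dist}\big(0,F(s^k)+N_{\mathcal X}(s^k)\big)\le Cm_k,\qquad|\Phi(w^k)-\theta(s^k)|\le Cm_k^2.$$

**Proof:** The cones $\{Ku:u\ge0,\ \operatorname{supp}u\subset I\}$ are closed and finite in number. Since $Kp^k\to b$, the cone with $I=\operatorname{supp}p^k$ contains $b$ for all large $k$. Hoffman's lemma [10] bounds the distance to a nonempty polyhedron by a constant times the violation of its constraints. It provides $s^k\in\mathcal X$ with

$$\operatorname{supp}s^k\subset\operatorname{supp}p^k,\qquad\|s^k-p^k\|\le C\|r^k\|_H.$$

By (3.7), both $p^k$ and $s^k$ are within $Cm_k$ of $u^k$.

Since $p^k$ minimizes $J_k$ on the orthant, the vector

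$$\pi^k=\nabla J_k(p^k)=F(p^k)+G_0(p^k-u^k)/T-K^\top\nu^k$$

is nonnegative and vanishes on $\operatorname{supp}p^k$. Hence $-\pi^k-K^\top\nu^k\in N_{\mathcal X}(s^k)$. The Lipschitz continuity of $F$ now gives the first assertion.

We also have $(\pi^k)^\top(s^k-p^k)=0$. By (2.1) and (3.5),

$$\psi_{u^k}(s^k)=J_k(s^k)\le J_k(p^k)+Cm_k^2\le\Lambda(w^k)+Cm_k^2.$$

On the other hand, $\Lambda(w^k)\le V(u^k)\le\psi_{u^k}(s^k)$. So $\Lambda(w^k)$ and $V(u^k)$ are both within $Cm_k^2$ of $\theta(s^k)$, and so is $\Phi(w^k)$. □

**Theorem 4.1** *Suppose that Assumptions A and B and (1.3) hold.*

*(i) We have $v^k\to0$ and $Ku^k\to b$, and every cluster point of $\{u^k\}$ is stationary. If $\theta$ has bounded sublevel sets on $\mathcal X$, then $\{u^k\}$ is bounded.*

*(ii) Suppose also that $\theta$ is semialgebraic, or real analytic near $\mathcal X$, and that $\{u^k\}$ has a cluster point. Then $\sum_k\|w^{k+1}-w^k\|<\infty$, and $\{w^k\}$ converges to a solution of SVI. The convergence is R-linear if $\theta$ is quadratic.*

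**Proof:** (i) The two limits follow from $m_k\to0$, (2.8) and $H(Ku^k-b)=\lambda^k-\hat\lambda^k$. The sequences $\{u^k\}$ and $\{\bar u^k\}$ have the same cluster points. Stationarity follows by passing to the limit in

$$(u-\bar u^k)^\top\big(F(\bar u^k)+G_0(\bar u^k-u^k)/T\big)\ge0\quad\forall u\in\mathcal X.$$

The last claim follows from $\theta(\bar u^k)\le V(u^k)\le\Phi(w^0)$.

(ii) Let $u^\infty$ be a cluster point. By (4.2) and Lemma 4.1, $D_k=\Phi(w^k)-\theta(u^\infty)$ decreases to $0$. By Lemma 4.1 and (4.1), there is a ball $\mathcal B$ centered at $u^\infty$ such that, for all large $k$ with $u^k\in\mathcal B$,

$$D_k^\eta\le C(m_k+m_k^{2\eta})\le Cm_k.$$

For such $k$, (4.2) and the concavity of $t^{1-\eta}$ give

$$\|w^{k+1}-w^k\|\le m_k\le C\big(D_k^{1-\eta}-D_{k+1}^{1-\eta}\big).\tag{4.3}$$

This also holds if $D_k=0$, since then $m_k=0$.

Choose a large $k_0$ for which $\|u^{k_0}-u^\infty\|+CD_{k_0}^{1-\eta}$ is less than the radius of $\mathcal B$. Summing (4.3) shows by induction that $u^k\in\mathcal B$ for all $k\ge k_0$. Hence $\{w^k\}$ has finite length and a limit $w^\infty$. By (2.6),

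$$(\hat w^k-w)^\top Q(\hat w^k)\le\|\hat w^k-w\|\Delta_k+\Delta_k^2\quad\forall w\in\mathcal W.\tag{4.4}$$

Since $\hat w^k\to w^\infty$, the limit solves SVI.

If $\eta=\frac12$, then $D_k\le Cm_k^2\le C(D_k-D_{k+1})$ for $k\ge k_0$, so $D_k$ decays geometrically. By (4.3), $\|w^k-w^\infty\|\le CD_k^{1/2}$. □

## 5 $O(1/t)$ convergence rate

The accuracy measure of [3] rests on a characterization of solutions that needs monotonicity. We use instead the regularized gap function [8]

$$\operatorname{gap}(w)=\max_{w'\in\mathcal W}\Big\{(w-w')^\top Q(w)-\tfrac12\|w-w'\|^2\Big\}.$$

On $\mathcal W$ it is nonnegative and vanishes exactly at the solutions of SVI. It scales like a squared KKT residual.

**Theorem 5.1** *Under Assumptions A and B and (1.3), for every $t\ge0$,*

$$\frac1{t+1}\sum_{k=0}^t\|w^k-\tilde w^k\|^2\le\frac{T(\Phi(w^0)-\theta_*)}{c\,(t+1)},\qquad\frac1{t+1}\sum_{k=0}^t\operatorname{gap}(\hat w^k)\le\frac{3T(\Phi(w^0)-\theta_*)}{2c\,(t+1)}.$$

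*Moreover, $\min_{k\le t}\operatorname{gap}(\hat w^k)=o(1/t)$.*

**Proof:** Summing (3.11) gives $\sum_k\Delta_k^2\le T(\Phi(w^0)-\theta_*)/c$. By (4.4), $\operatorname{gap}(\hat w^k)\le\frac32\Delta_k^2$. This proves both bounds. The last claim follows from $\sum_{t/2\le k\le t}\Delta_k^2\to0$. □

By (2.6), within $O(\epsilon^{-2})$ iterations the method finds $\tilde u>0$, $\hat\lambda$ and $e\ge0$ with

$$\|F(\tilde u)-K^\top\hat\lambda-e\|_{G_0^{-1}}\le\epsilon,\qquad\|K\tilde u-b\|_H\le\epsilon,\qquad\tilde u^\top e\le\epsilon^2.$$

The matrices $H,R,S$ do not depend on $\epsilon$, and no boundedness of the iterates is assumed.

For monotone problems, Lemma 3.1 gives the conclusions of [3] for all parameters of Algorithm 2.1.

**Theorem 5.2** *In place of Assumptions A and B and (1.3), let $f,g$ be any continuous monotone maps on the orthants, and let SVI have a solution. Then $\{w^k\}$ converges to a solution. The average $\hat w_t=\sum_{k=0}^ta_k\hat w^k/\sum_{k=0}^ta_k$ satisfies*

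$$(\hat w_t-w)^\top Q(w)\le\frac{\|w-w^0\|^2}{2\underline a\,(t+1)}\quad\forall w\in\mathcal W.$$

**Proof:** For monotone maps, (2.3)–(2.4) has a unique positive solution [3, Lemma 2.2]. By monotonicity, $Q(\hat w^k)$ may be replaced by $Q(w)$ in (3.1). Summation gives the bound. When $w$ is a solution, the same inequality shows that $\|w^k-w\|$ is nonincreasing and $\Delta_k\to0$. By (4.4), any cluster point is a solution, and hence it is the limit. □

The nonconvex analysis also applies to the sequential scheme. In that scheme, $Ax^k$ is replaced by $A\tilde x^k$ in (2.4), and $w^{k+1}=\tilde w^k$. For $0<\mu<1$ this is the method of [19]. For $\mu=0$, with (2.3) and (2.4) read as complementarity problems, it is the classical proximal ADM with unit dual step.

**Corollary 5.1** *Let Assumptions A and B hold and $0\le\mu<1$. If $(H,R,S)$ is multiplied by a sufficiently large number, the conclusions of Theorems 4.1 and 5.1 hold for the sequential scheme, with $G$, $\hat\lambda^k$ and the constants defined as in the proof.*

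**Proof:** Delete the term $A^\top HA$ from $G_0$, and put $\hat\lambda^k=\lambda^k-H(A\tilde x^k+By^k-b)$. The subproblems are strongly convex when $\rho(1+\mu)<1$. Relation (2.6) holds as before; for $\mu=0$, $e^k$ is the multiplier of the sign constraints. Now

$$\lambda^k-\hat\lambda^k=\lambda^k-\tilde\lambda^k+HB(y^k-\tilde y^k),$$

so the first bound in (2.8) holds. Expanding squares in (2.6) gives, for $w\in\mathcal W$,

$$2(\hat w^k-w)^\top Q(\hat w^k)\le\|w^k-w\|^2-\|w^{k+1}-w\|^2-(1-\mu)\|u^k-\tilde u^k\|_Z^2-\|\lambda^k-\hat\lambda^k\|^2.$$

Choose $\zeta$ with $B^\top HB\preceq\zeta S$. The last two terms then yield (3.1) with $a_k=\underline a=1$ and a constant $c_1$ depending only on $\mu$ and $\zeta$. Scaling $(H,R,S)$ changes neither $\zeta$ nor $\chi$, so (1.3) holds at large scales. The proofs of Theorems 3.1, 4.1 and 5.1 use the iteration only through (2.6), (2.8) and (3.1), apart from the limit $Ku^k\to b$. That limit follows here from $Ku^{k+1}-b=H^{-1}(\lambda^k-\tilde\lambda^k)$. □

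## 6 Sharpness of the penalty condition

When $\rho=L$, condition (1.3) holds as soon as $L\chi^2\le c_0/4$. We show that Algorithm 2.1 can fail when $L\chi^2=3$, with $\chi$ arbitrarily large. Thus the factor $L\chi^2$ in Remark 2.2 has the right order.

Take $n=m=1$, $l=2$, $H=I$, $R=S=1$, and

$$K=\varepsilon I,\qquad b=(\varepsilon,\varepsilon)^\top,\qquad\theta(x,y)=-\tfrac32\varepsilon^2\big[(x-1)^2+(y-1)^2\big].\tag{6.1}$$

Assumptions A and B hold, and the only solution of SVI is $w^*=(1,1,0,0)$. With $g_0=1+\mu+\varepsilon^2$, we have $G_0=g_0I$, $\chi^2=g_0/\varepsilon^2$ and $\rho=L=3\varepsilon^2/g_0$. For $0<\varepsilon<1/8$, Lemma 2.1 applies, and the left side of (1.3) is $12(1+L)<13$.

**Theorem 6.1** *Let $0<\varepsilon<1/8$. For problem (6.1), all admissible $\mu,\sigma,\gamma,\beta_1,\beta_2$ and every $w^0\ne w^*$, the iterates of Algorithm 2.1 do not converge to $w^*$.*

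**Proof:** We first show that $w^*$ repels nearby iterates. Put $g_1=g_0-3\varepsilon^2$. By (2.6) and the implicit function theorem, near $w^*$ we have

$$v^k=\Gamma(w^k-w^*)+O(\|w^k-w^*\|^2),\qquad e^k=O(\|w^k-w^*\|^2).$$

Here $\Gamma$ acts on each pair $(u_j-1,\lambda_j)$ by the matrix

$$\frac1{g_1}\begin{pmatrix}-2\varepsilon^2&-\varepsilon\\ \varepsilon(g_1+2\varepsilon^2)&\varepsilon^2\end{pmatrix}.$$

Its trace is $-\varepsilon^2/g_1$ and its determinant is $\varepsilon^2/g_1$. So its eigenvalues are nonreal, with real part $-\varepsilon^2/(2g_1)$. The projection is inactive near $w^*$, and therefore

$$w^{k+1}-w^*=(I-a_k\Gamma)(w^k-w^*)+O(\|w^k-w^*\|^2).$$

In the norm given by an eigenbasis of $\Gamma$, the matrix $I-a_k\Gamma$ multiplies lengths by at least $1+\underline a\varepsilon^2/(2g_1)$. In that norm, the distance to $w^*$ strictly increases in a punctured neighborhood of $w^*$. Convergence to $w^*$ would thus require $w^k=w^*$ for some $k$.

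It remains to show that $w^{k+1}=w^*$ forces $w^k=w^*$. Fix $j\in\{1,2\}$, put $z=u_j^k-1$ and $v=u^k_j-\tilde u^k_j$, and let $Q_j$ be the $j$th component of $Q(\hat w^k)$. From $\lambda^{k+1}=0$ we get $\lambda^k_j=a_k\varepsilon(z-v)$. Hence

$$|Q_j|=\big|{-3\varepsilon^2}(z-v)-\varepsilon(\lambda_j^k-\varepsilon z)\big|\le8\varepsilon^2(|z|+|v|).$$

By (2.6), $Q_j=v(1+\varepsilon^2+\mu u^k_j/\tilde u^k_j)$. It follows that $|v|\le|Q_j|\le16\varepsilon^2|z|$. Since $G_0$ is diagonal, the projection acts coordinatewise, and

$$|z|=|u^{k+1}_j-u^k_j|\le a_k|\beta_1Q_j/g_0+\beta_2v|\le64\varepsilon^2|z|.$$

As $64\varepsilon^2<1$, we get $z=0$, and then $v=0$ and $\lambda^k_j=0$. Thus $w^k=w^*$. □

## 7 Conclusions

For objectives with Lipschitz gradient that are bounded below on the feasible set, condition (1.3) replaces monotonicity in the analysis of the parallel LQP alternating direction method. The unchanged iteration has an $O(1/t)$ rate for the mean regularized gap. For semialgebraic or analytic objectives, it converges to a KKT point whenever the primal iterates have a cluster point.

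The results do not cover nonmonotone operators that are nonsmooth or are not gradients. The number $\chi$ may be large and hard to compute, although Section 6 shows that it cannot be avoided in general. Condition (1.3) is sharp up to a constant when $\rho=L$. We do not know the sharp condition when $\rho$ is much smaller than $L$.

## References

[1] Attouch H., Bolte J.: On the convergence of the proximal algorithm for nonsmooth functions involving analytic features, Mathematical Programming 116, 5–16 (2009).

[2] Auslender A., Teboulle M., Ben-Tiba S.: A logarithmic-quadratic proximal method for variational inequalities, Computational Optimization and Applications 12, 31–40 (1999).

[3] Bnouhachem A., Hamdi A.: A new LQP alternating direction method for solving variational inequality problems with separable structure, manuscript.

[4] Bnouhachem A., Latif A., Ansari Q.H.: On the $O(1/t)$ convergence rate of the alternating direction method with LQP regularization for solving structured variational inequality problems, Journal of Inequalities and Applications 2016, Article 297 (2016).

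[5] Bolte J., Daniilidis A., Lewis A.: The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems, SIAM Journal on Optimization 17, 1205–1223 (2007).

[6] Cook W., Gerards A.M.H., Schrijver A., Tardos É.: Sensitivity theorems in integer linear programming, Mathematical Programming 34, 251–264 (1986).

[7] Davis D., Drusvyatskiy D.: Stochastic model-based minimization of weakly convex functions, SIAM Journal on Optimization 29, 207–239 (2019).

[8] Fukushima M.: Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems, Mathematical Programming 53, 99–110 (1992).

[9] Giselsson P., Moursi W.M.: On compositions of special cases of Lipschitz continuous operators, Fixed Point Theory and Algorithms for Sciences and Engineering 2021, Article 25 (2021).

[10] Hoffman A.J.: On approximate solutions of systems of linear inequalities, Journal of Research of the National Bureau of Standards 49, 263–265 (1952).

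[11] Hong M., Luo Z.-Q., Razaviyayn M.: Convergence analysis of alternating direction method of multipliers for a family of nonconvex problems, SIAM Journal on Optimization 26, 337–364 (2016).

[12] Kong W., Monteiro R.D.C.: Global complexity bound of a proximal ADMM for linearly constrained nonseparable nonconvex composite programming, SIAM Journal on Optimization 34, 201–224 (2024).

[13] Li G., Pong T.K.: Calculus of the exponent of Kurdyka–Łojasiewicz inequality and its applications to linear convergence of first-order methods, Foundations of Computational Mathematics 18, 1199–1232 (2018).

[14] Li M., Yuan X.M.: The augmented Lagrangian method with full Jacobian decomposition and logarithmic-quadratic proximal regularization for multiple-block separable convex programming, SMAI Journal of Computational Mathematics 4, 81–120 (2018).

[15] Maia L.F., Monteiro R.D.C., Silva G.N.: A parallel adaptive proximal ADMM for linearly constrained separable composite optimization problems, arXiv:2611.00570 (2026).

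[16] Tao M., Yuan X.M.: On the $O(1/t)$ convergence rate of alternating direction method with logarithmic-quadratic proximal regularization, SIAM Journal on Optimization 22, 1431–1448 (2012).

[17] Vavasis S.A., Ye Y.: A primal-dual interior point method whose running time depends only on the constraint matrix, Mathematical Programming 74, 79–120 (1996).

[18] Wang Y., Yin W., Zeng J.: Global convergence of ADMM in nonconvex nonsmooth optimization, Journal of Scientific Computing 78, 29–63 (2019).

[19] Yuan X.M., Li M.: An LQP-based decomposition method for solving a class of variational inequalities, SIAM Journal on Optimization 21, 1309–1318 (2011).

[20] Zhang J., Luo Z.-Q.: A proximal alternating direction method of multiplier for linearly constrained nonconvex minimization, SIAM Journal on Optimization 30, 2272–2302 (2020).

[21] Zhang J., Luo Z.-Q.: A global dual error bound and its application to the analysis of linearly constrained nonconvex optimization, SIAM Journal on Optimization 32, 2319–2346 (2022).
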